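\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cond}{Cond}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Truncation-Based IGO with Many Covariance Blocks Can Stall on a Convex Quadratic at Every Learning Rate in $(0,1]$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Premature Convergence of IGO with Many Covariance Blocks}
\institute{}
\maketitle

\begin{abstract}
Information-Geometric Optimization (IGO) adapts a search distribution by natural gradient steps. For infinite-population Gaussian IGO with truncation weights on strongly convex quadratics, Kimura and Akimoto recently proved that the covariance matrix vanishes and that the mean tends to the optimum. Their second result needs a quantile level $q<1/2$, a subcritical learning rate, and an assumption on the condition number along the trajectory.
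We study the same model with block-diagonal covariance matrices in dimension $d$. We show that both results hold for every partition into blocks, but that the assumption cannot be removed once there are at least $c\sqrt d$ blocks, where $c$ is an absolute constant.
For every such partition and every $q\le1/2$, we construct a strongly convex quadratic and an open set of initial distributions, including isotropic ones, from which the mean converges to a non-optimal point for \emph{every} learning rate in $(0,1]$. The objective value of the mean falls by at most a fraction $O(d^{-1/4})$, and the IGO flow obeys the same bound.
The result covers diagonal covariance matrices in all sufficiently large dimensions, as well as families that adapt all but a fraction $O(d^{-1/2})$ of the covariances. It does not decide the case of a single block.

\keywords{Information-Geometric Optimization \and Evolution Strategies \and Cross-Entropy Method \and Premature Convergence.}
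\end{abstract}

\section{Introduction}

Evolution strategies such as CMA-ES~\cite{hansen2001} and the cross-entropy method~\cite{deboer2005} minimize a black-box function by repeatedly moving a Gaussian distribution toward its best samples. Their characteristic failure is premature convergence, in which the distribution collapses before it arrives at a minimizer. The usual safeguard is to choose the parameters so that the variance grows on linear functions. The reasoning is that a smooth function looks linear to a small distribution that is away from any critical point.

Information-Geometric Optimization (IGO)~\cite{ollivier2017} is a setting in which this reasoning can be tested. When the best fraction $q<1/2$ is selected, the variance grows on linear functions exactly if the learning rate $\tau$ is below a critical value $\tau_{\rm crit}(q)$. Kimura and Akimoto~\cite{kimura2026} proved that in this range full-covariance IGO finds the optimum of every strongly convex quadratic, provided that the scaled covariance matrix is well conditioned sufficiently often. They ask whether this assumption can be removed. Their experiments suggest that it only excludes initializations that are too aggressive for the chosen learning rate.

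In this paper, we establish a limit on such an improvement. We keep their objective functions, weights, parameterization and infinite-population model. We allow the covariance matrix to be block diagonal with $r$ blocks, so that $r=1$ is their algorithm and $r=d$ is the diagonal variant used for large problems~\cite{ros2008}.

We make two contributions. First, we show that the convergence theorem of~\cite{kimura2026} holds for every partition into blocks. Second, and mainly, we show that its assumption cannot be dropped when $r\ge c\sqrt d$, for an absolute constant $c$. For each such partition and each $q\le1/2$, there is a rank-one perturbation $f$ of the sphere function on which, from an open set of initial distributions, the mean $m_t$ satisfies
\begin{equation*}
 f(m_t)\ge\max\bigl\{\tfrac12,\,1-O(d^{-1/4})\bigr\}f(m_0)>0=\min f
\end{equation*}
for all $t$ and all $\tau\in(0,1]$. Thus no $q\le1/2$ and no learning rate makes these algorithms globally convergent on quadratics. It is enough to decouple $O(\sqrt d)$ coordinates and keep a full covariance matrix on all the others.

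The mechanism is as follows. One steep direction is spread over many blocks, so that no block can adapt to it. This direction dominates the distribution of objective values, which then resembles a chi-square distribution with one degree of freedom. Its density \emph{decreases} at the selection threshold. Against this background, selection shrinks the variance of a variable on which $f$ depends almost linearly, and it does so fast enough to freeze that variable. The construction needs many blocks and does not settle the case $r=1$. We have not computed $c$, and our proof gives a large value.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:igo} defines the algorithm. Section~\ref{sec:positive} proves the conditional convergence result. Sections~\ref{sec:example} to~\ref{sec:mean} construct and analyze the example. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

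The relevant literature consists of (1) convergence guarantees and (2) examples of premature convergence.

For isotropic Gaussian distributions, the IGO flow converges globally on convex quadratics under weights that increase the variance on linear functions~\cite{glasmachers2012,akimoto2012flow}. Full covariance adaptation has been analyzed with other weights or with approximations~\cite{akimoto2012ng,beyer2014}. In discrete time, IGO in expectation parameters improves the $q$-quantile of the objective for all $\tau\le1$~\cite{akimoto2013}; see~\cite{guilmeau2025} for a divergence-based version. Recent guarantees also cover step-size adaptive strategies~\cite{gissler2026} and entropy-regularized methods that use function values~\cite{perspective2026}. The work closest to ours is~\cite{kimura2026}. Our Proposition~\ref{prop:positive} combines its argument with the likelihood argument of~\cite{akimoto2013}.

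Premature convergence is well known for Gaussian estimation-of-distribution algorithms that refit the distribution to the selected points, which corresponds to $\tau=1$~\cite{gonzalez2002,grahl2005}. The critical learning rate for linear functions appears in~\cite{ollivier2017}. In these examples the variance already shrinks on linear functions, and IGO with $q<1/2$ and small $\tau$ does not share this defect. A recent example of a different kind involves integer variables~\cite{hamano2026}. We know of no earlier proof that diagonal or block-diagonal IGO can stall on a strongly convex quadratic while its variance grows on every nonconstant linear function.

\section{Information-Geometric Optimization (IGO)}\label{sec:igo}

This section fixes the update rule and recalls the assumption of~\cite{kimura2026}.

\subsection{Overview}

We minimize $f(x)=x^\top Ax$ on $\R^d$, where $A\succ0$. Let $P_t=\mathcal N(m_t,C_t)$ be the search distribution, let $q\in(0,1)$, and define $\kappa_t$ by $\Pr_{x\sim P_t}(f(x)\le\kappa_t)=q$. The truncation weight is $W_t(x):=q^{-1}\ind{f(x)\le\kappa_t}$. For an exponential family with sufficient statistic $T$, the IGO step in expectation parameters is~\cite{ollivier2017}
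\begin{equation}\label{eq:eta}
 \E_{P_{t+1}}[T]=(1-\tau)\E_{P_t}[T]+\tau\E_{P_t}[W_tT],\qquad \tau\in(0,1].
\end{equation}
All expectations are exact, that is, the population is infinite.

\subsection{Block-Diagonal Gaussian Families}

Partition the coordinates into $r$ nonempty blocks with coordinate projections $E_1,\dots,E_r$, and let $\Pi(X):=\sum_iE_iXE_i$. The map $\Pi$ preserves traces and positive semidefiniteness, does not increase the operator norm, and commutes with multiplication by block-diagonal matrices. The Gaussian distributions with parameters in
\[
 \Theta:=\{(m,C):C=\Pi(C)\succ0\}
\]
form an exponential family with $T(x)=(x,\Pi(xx^\top))$.

We often drop the index $t$ and mark the next iterate by the subscript $+$. Write $x=m+C^{1/2}z$ with $z\sim\mathcal N(0,I)$, and set $\psi:=\E[Wz]$ and $\Psi:=\E[Wzz^\top]$. Then \eqref{eq:eta} is the case $\nu=\tau$ of
\begin{equation}\label{eq:update}
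\begin{gathered}
 m_+=m+\tau C^{1/2}\psi,\qquad C_+=C^{1/2}KC^{1/2},\\
 K:=I+\tau\Pi(\Psi-I)-\tau\nu\Pi(\psi\psi^\top).
\end{gathered}
\end{equation}
For $\nu\in[0,1]$ we have $K\succ(1-\tau)I$, so the iterates remain in $\Theta$. By the \emph{IGO update} we mean $\nu=\tau$. Our example works for all $\nu\in[0,1]$. This includes the pure rank-$\mu$ CMA-ES update with equal learning rates ($\nu=0$) and the cross-entropy method with smoothed mean and covariance ($\nu=1$).

\subsection{The Conditioning Assumption}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
 \alpha_q:=\Phi^{-1}(q),\quad \lambda_q:=\frac{\phi(\alpha_q)}q,\quad
 \tau_{\rm crit}(q):=-\frac{\alpha_q}{\lambda_q},\quad
 \omega:=-\tau\alpha_q\lambda_q-\tau^2\lambda_q^2 .
\]
On a linear function, the IGO update has $K=I+\omega\Pi(ee^\top)$, where $e$ is the unit gradient in the variable $z$. For every partition, the variance therefore grows if $q<1/2$ and $\tau<\tau_{\rm crit}(q)$, because then $\omega>0$. For such parameters, let $\gamma:=\inf_\Theta\Tr(AC_+)/\Tr(AC)\ge1-\tau$. We write $\Cond$ for the ratio of the extreme eigenvalues.

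\begin{assumption}[Kimura and Akimoto]\label{asm}
There is $R<\infty$ such that, with $\rho:=1+\omega/(2Rd)$,
\[
 \liminf_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\ind{\Cond(AC_t)\le R}>\frac{-\log\gamma}{\log\rho-\log\gamma}.
\]
\end{assumption}

\section{Convergence Analysis of Block-Diagonal IGO}

Section~\ref{sec:positive} extends the theorem of~\cite{kimura2026} to all partitions. The remaining subsections are independent of it. We define the example and a region of the parameter space in Section~\ref{sec:example}, and we evaluate $\psi$ and $\Psi$ on that region in Section~\ref{sec:moments}. Section~\ref{sec:cov} shows that the region is invariant. Section~\ref{sec:mean} bounds the total progress of the mean.

\subsection{Convergence under the Conditioning Assumption}\label{sec:positive}

The proof in~\cite{kimura2026} uses that $f$ is linear in $T$, which fails unless $A$ is block diagonal. We therefore track the quantile $\kappa_t$ in place of the expected objective value.

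\begin{proposition}\label{prop:positive}
Consider the IGO update with any partition and any $A\succ0$. For all $q\in(0,1)$ and $\tau\in(0,1]$, we have $C_t\to O$. If $q<1/2$, $\tau<\tau_{\rm crit}(q)$ and Assumption~\ref{asm} holds, then $m_t\to0$.
\end{proposition}

\begin{proof}
Let $B:=C^{1/2}AC^{1/2}$, $g:=C^{1/2}Am$ and $s^2:=\Var[f]=2\Tr(B^2)+4\|g\|^2$. We use three known facts about a Gaussian distribution.
\begin{enumerate}
\item[(i)] $\E[f]-\E[Wf]\ge(1-q)s/\sqrt{18}$ \cite[Propositions~1 and~2]{kimura2026}.
\item[(ii)] A standard Gaussian vector conditioned on a convex set has covariance at most $I$~\cite{brascamp1976}. Thus $D:=I-\Psi+\psi\psi^\top\succeq0$.
\item[(iii)] $\Pr(|f-\kappa|\le ys)\le c_0\sqrt y$ for all $\kappa\in\R$ and $y>0$, where $c_0$ is absolute~\cite{carbery2001}.
\end{enumerate}
By (ii),
\[
 \E[f]-\E[Wf]=-2g^\top\psi+\Tr(B(I-\Psi))\le s(\|\psi\|+\Tr D),
\]
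so (i) gives $\|\psi\|+\Tr D\ge(1-q)/\sqrt{18}$. Moreover,
\begin{align*}
 \Tr K&=d-\tau\Tr D+\tau(1-\tau)\|\psi\|^2,\\
 2\,{\rm KL}(P_{t+1}\|P_t)&=\Tr K-d-\log\det K+\tau^2\|\psi\|^2.
\end{align*}
If this divergence tended to zero along a subsequence, then $\psi\to0$ and $K\to I$, and hence $\Tr D\to0$, which is impossible. So it is at least some $\delta>0$ for all $t$.

The function $Y:=\log(dP_{t+1}/dP_t)$ is affine in $T$, and $\E_{P_t}[Y]\le0$. Thus \eqref{eq:eta} yields $\delta\le\E_{P_{t+1}}[Y]\le\tau\E_{P_t}[W_tY]$. By Jensen's inequality,
\[
 P_{t+1}(f\le\kappa_t)=q\,\E_{P_t}[W_te^Y]\ge qe^\delta.
\]
Hence $P_{t+1}(\kappa_{t+1}<f\le\kappa_t)\ge q(e^\delta-1)$, and (iii) gives
\[
 \kappa_t-\kappa_{t+1}\ge c_0^{-2}q^2(e^\delta-1)^2s_{t+1}.
\]
It follows that $\kappa_t$ decreases to some $\kappa_\infty\ge0$ and that $s_t\to0$. In particular $C_t\to O$. Chebyshev's inequality gives $\E_{P_t}[f]-\kappa_t\to0$, so $f(m_t)\to\kappa_\infty$.

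For the second claim, suppose that $\kappa_\infty>0$, and let $e:=g/\|g\|$. Along the iterations with $\Cond(AC_t)\le R$, we have
\[
 \psi=-\lambda_qe+o(1),\qquad \Psi=I-\alpha_q\lambda_qee^\top+o(1).
\]
This is shown in~\cite[Appendix~B, Steps 1--3]{kimura2026}, using only $C_t\to O$, $\lim f(m_t)>0$ and the bound $R$. So $K=I+\omega\Pi(ee^\top)+o(1)$. The matrix $\Pi(ee^\top)$ is positive semidefinite with trace one. Therefore, at all sufficiently late such iterations,
\[
 \Tr(AC_+)=\Tr(BK)\ge(1-o(1))\Tr B+\omega\lambda_{\min}(B)\ge\rho\Tr(AC).
\]
At the other iterations the factor is at least $\gamma$. Assumption~\ref{asm} now forces $\Tr(AC_t)\to\infty$, which contradicts $C_t\to O$. \qed
\end{proof}

\subsection{The Example}\label{sec:example}

From now on, $q\in(0,1/2]$, and $\eps>0$ is a sufficiently small absolute constant. The constants hidden in $O(\cdot)$ and $\asymp$, and the constants $c_1,c_2$, are absolute and \emph{do not depend on $\eps$}. Here $X\asymp X'$ means that $X/X'$ lies between two positive constants. For matrices, $O(\cdot)$ refers to the operator norm.

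Suppose that $r\ge\sqrt d/\eps^2$, and set $L:=\sqrt d/\eps$ and $\Lambda:=L/q^2$. Since $r\le d$, we have
\begin{equation}\label{eq:scales}
 d\ge\eps^{-4},\qquad \sqrt d=\eps L,\qquad L\le\eps r\le\eps d,\qquad 1/L\le\eps^3.
\end{equation}
Put a smallest block last. Write $x=(x_1,x_2)$, where $x_2$ is that block and $x_1\in\R^k$ comprises the other blocks, so that $k\ge d/2$. Choose a unit vector $u\in\R^k$ that has squared norm $1/(r-1)$ in each of these $r-1$ blocks. The objective function is
\begin{equation}\label{eq:f}
 f(x)=\|x_1\|^2+\Lambda(u^\top x_1)^2+\|x_2\|^2 .
\end{equation}
We split the parameters accordingly as $m=(a,n)$ and $C=\Sigma\oplus\Omega$. The component $n$ is the one that will freeze. Its progress is governed by
\[
 b:=(n^\top\Omega n)^{1/2},
\]
which measures the spread of $x_2$ along the gradient.

\begin{definition}
For $h>0$, the parameter $(m,C)\in\Theta$ is \emph{$h$-admissible} if $n\ne0$ and
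\begin{equation}\label{eq:adm}
 hI\preceq\Sigma^{-1}\preceq\tfrac32hI,\qquad \Omega^{-1}\succeq hI,\qquad
 a^\top\Sigma^{-1}a\le1,\qquad b^2\le d/h^2 .
\end{equation}
\end{definition}

The scaling $(m,C)\mapsto(\sqrt h\,m,hC)$ commutes with \eqref{eq:update}, so it suffices to analyze one step from $h=1$.

Let $\beta_j$ and $v_j$ be the eigenvalues and orthonormal eigenvectors of $B=C^{1/2}AC^{1/2}$. Put $\mu:=C^{-1/2}m$, $\mu_j:=v_j^\top\mu$ and $z_j:=v_j^\top z$. Then
\begin{equation}\label{eq:form}
 f(x)=\sum_{j=1}^d\beta_j(z_j+\mu_j)^2.
\end{equation}
For \eqref{eq:f} we have $B=B_1\oplus\Omega$, where $B_1:=\Sigma+\Lambda\tilde u\tilde u^\top$ and $\tilde u:=\Sigma^{1/2}u$. We let the indices $j\le k$ belong to $B_1$, with $\beta_1$ the largest eigenvalue, and the indices $j>k$ belong to $\Omega$. If $(m,C)$ is $1$-admissible, then \eqref{eq:adm} and eigenvalue interlacing give
\begin{equation}\label{eq:spectrum}
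\begin{gathered}
 \tfrac23\Lambda\le\beta_1\le2\Lambda,\qquad \tfrac23\le\beta_j\le1\ \ (2\le j\le k),\qquad 0<\beta_j\le1\ \ (j>k),\\
 \sum_{j\le k}\mu_j^2\le1,\qquad \sum_{j>k}\beta_j^2\mu_j^2=b^2\le d .
\end{gathered}
\end{equation}

\subsection{Truncated Moments}\label{sec:moments}

Let $\chi,\chi'$ be chi-square variables with two degrees of freedom, independent of each other and of $z$. For $\beta,\beta'>0$, let $F$, $F_\beta$ and $F_{\beta,\beta'}$ be the distribution functions of $f$, $f+\beta\chi$ and $f+\beta\chi+\beta'\chi'$. Let $p$, $p_\beta$ and $p_{\beta,\beta'}$ be their densities. These densities are twice continuously differentiable on $\R$, because the characteristic functions decay with exponent at least $d/2\ge4$. With $\kappa$ the $q$-quantile of $f$, define
\[
 \ell(\beta):=\frac{2\beta\,p_\beta(\kappa)}q,\qquad
 H(\beta,\beta'):=\frac{4\beta\beta'\,p'_{\beta,\beta'}(\kappa)}q .
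\]
The next lemma is exact. It uses the classical device of expressing truncated moments through quadratic forms with additional degrees of freedom; see~\cite{mathai1992} for background.

\begin{lemma}\label{lem:moments}
We have $\psi=-\ell(B)\mu$ and $\Psi-I=-\ell(B)+M$, where
\[
 \ell(B):=\sum_j\ell(\beta_j)v_jv_j^\top,\qquad M:=\sum_{j,l}H(\beta_j,\beta_l)\mu_j\mu_l\,v_jv_l^\top .
\]
The function $\ell$ is nondecreasing with values in $[0,1]$. Moreover,
\begin{equation}\label{eq:Hbound}
 |H(\beta,\beta')|\le1,\qquad |H(\beta,\beta')|\le\max\{\ell(\beta'),\,\beta'/\beta\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L(s):=\E[e^{-sf}]$ for $s>0$. After reweighting by $e^{-sf}/\mathcal L(s)$, the $z_j$ are independent normal variables with means $-2s\beta_j\mu_j/(1+2s\beta_j)$ and variances $1/(1+2s\beta_j)$. For a polynomial $g$, the Laplace transform of $y\mapsto\E[g(z)\ind{f\le y}]$ is $\E[g(z)e^{-sf}]/s$. For $g=z_j$ and $g=z_jz_l-\delta_{jl}$, it thus equals
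\[
 \frac{-2\beta_j\mu_j\mathcal L(s)}{1+2s\beta_j}
 \qquad\text{and}\qquad
 \frac{-2\beta_j\delta_{jl}\mathcal L(s)}{1+2s\beta_j}
 +\frac{4\beta_j\beta_l\mu_j\mu_l\,s\mathcal L(s)}{(1+2s\beta_j)(1+2s\beta_l)} .
\]
Since $\E[e^{-s\beta\chi}]=1/(1+2s\beta)$ and $p_{\beta,\beta'}(0)=0$, these are the transforms of $-2\beta_j\mu_jp_{\beta_j}$ and of $-2\beta_j\delta_{jl}p_{\beta_j}+4\beta_j\beta_l\mu_j\mu_lp'_{\beta_j,\beta_l}$. Evaluating at $y=\kappa$ proves the formulas for $\psi$ and $\Psi$.

Comparing Laplace transforms also shows that
\begin{equation}\label{eq:diff}
 F-F_\beta=2\beta p_\beta,\qquad F_{\beta'}-F_{\beta,\beta'}=2\beta p_{\beta,\beta'} .
\end{equation}
Hence $\ell(\beta)=1-F_\beta(\kappa)/q$, which gives the claims about $\ell$. Differentiating the second identity gives
\[
 H(\beta,\beta')=\ell(\beta')-2\beta'p_{\beta,\beta'}(\kappa)/q .
\]
By \eqref{eq:diff} and symmetry, both $2\beta p_{\beta,\beta'}(\kappa)$ and $2\beta'p_{\beta,\beta'}(\kappa)$ lie in $[0,q]$. The subtracted term therefore lies between $0$ and $\min\{1,\beta'/\beta\}$, and \eqref{eq:Hbound} follows. \qed
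\end{proof}

The essential point of the following lemma is the sign of $p'(\kappa)$. For a linear function and $q<1/2$, this derivative is positive. For \eqref{eq:f} it is negative.

\begin{lemma}\label{lem:density}
Let $(m,C)$ be $1$-admissible, and define $\xi:=2p(\kappa)/q$ and $\zeta:=-4p'(\kappa)/q$. Then $\xi\asymp1/L$ and $\zeta\asymp1/L^2$. For all $\beta,\beta'\in(0,1]$,
\begin{equation}\label{eq:lH}
 \ell(\beta)=\beta\xi\bigl(1+O(1/L)\bigr),\qquad
 H(\beta,\beta')=-\beta\beta'\zeta\bigl(1+O(1/L)\bigr).
\end{equation}
\end{lemma}

\begin{proof}[Sketch]
Appendix~\ref{app} contains the full proof. The first term of \eqref{eq:form} has its $q$-quantile at a value of order $\Lambda q^2=L$. There its density is of order $q/L$. Because $|\mu_1|\le1$, the density decreases, with slope of order $-q/L^2$. The sum of the other terms fluctuates only on the scale $\sqrt d=\eps L$. It shifts the distribution of $f$, but changes the density and its slope at the quantile only by factors $1+O(\eps)$. Then \eqref{eq:lH} follows from \eqref{eq:diff}. \qed
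\end{proof}

\subsection{Evolution of the Covariance Matrix}\label{sec:cov}

We now show that one step adds almost the same amount to the precision of $x_1$ in every direction, so that the steep direction is never learned. Meanwhile $b^{-2}$ grows at least like the square of that precision.

\begin{lemma}\label{lem:step}
Apply \eqref{eq:update} to \eqref{eq:f}, with $\tau\in(0,1]$ and $\nu\in[0,1]$. If $(m,C)$ is $h$-admissible, then $(m_+,C_+)$ is $h_+$-admissible for some $h_+$ with $h_+/h-1\asymp\tau/L$. Furthermore, for an absolute constant $c_1>0$,
\begin{gather}
 b_+^{-2}-b^{-2}\ge\frac{c_1}L(h_+^2-h^2),\label{eq:b}\\
 0\le\|n\|^2-\|n_+\|^2\le4b^2(h_+-h),\qquad \|n_+-n\|\le\tau h^{-1/2}.\label{eq:n}
\end{gather}
\end{lemma}

\begin{proof}
All claims are invariant under scaling, so let $h=1$. Set $h_+:=1+0.9\tau\xi$. Write $K=K_1\oplus K_2$ and $\psi=(\psi_1,\psi_2)$, and let $M_1$ and $M_2$ be the principal submatrices of $M$ that belong to $x_1$ and $x_2$.

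\medskip\noindent\textbf{1. Each block sees little of the steep direction.}
Let $v:=v_1$. The eigenvalue equation reads
\begin{equation}\label{eq:eig}
 (\beta_1I-\Sigma)v=\Lambda(\tilde u^\top v)\tilde u .
\end{equation}
The matrix $\beta_1I-\Sigma$ is block diagonal and at least $(\Lambda/2)I$. Also $\|\tilde u\|\le1$. Hence, by \eqref{eq:scales},
\begin{equation}\label{eq:spread}
 \|\Pi(vv^\top)\|=\max_i\|E_iv\|^2\le4\max_i\|E_i\tilde u\|^2\le\frac4{r-1}\le\frac{8\eps}L .
\end{equation}
Let $Q:=I-vv^\top$. Multiplying \eqref{eq:eig} by $v^\top$ and by $Q$ gives $\Lambda(\tilde u^\top v)^2\ge\Lambda/2$ and $\Lambda(\tilde u^\top v)Q\tilde u=-Q\Sigma v$. So $\Lambda\|Q\tilde u\|^2\le2/\Lambda$. Since
\[
 QB_1Q=\Sigma-vv^\top\Sigma-\Sigma vv^\top+(v^\top\Sigma v)vv^\top+\Lambda(Q\tilde u)(Q\tilde u)^\top,
\]
we obtain $\Pi(QB_1Q)=\Sigma+O(1/L)$. By \eqref{eq:lH}, we have $\ell(B_1)=\ell(\beta_1)vv^\top+\xi QB_1Q+O(L^{-2})$. Using $\ell(\beta_1)\le1$ and \eqref{eq:spread}, we conclude that
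\[
 \Pi(\ell(B_1))=\xi\Sigma+O(\eps/L).
\]

Next, let $e\in\R^k$ be a unit vector supported in one block. Put
\[
 y_1:=|\mu_1\,e^\top v|,\qquad y_2:=\sum_{j=2}^k|\mu_j\,e^\top v_j| .
\]
Then $y_1^2\le8\eps/L$ by \eqref{eq:spread}, and $y_2\le1$ by the Cauchy--Schwarz inequality. For $j,l\ge2$, \eqref{eq:Hbound} and \eqref{eq:lH} give $H(\beta_1,\beta_l)=O(1/L)$ and $H(\beta_j,\beta_l)=O(L^{-2})$, while $|H(\beta_1,\beta_1)|\le1$. Therefore
\begin{align*}
 |e^\top M_1e|&\le y_1^2+O(y_1y_2/L)+O(y_2^2/L^2)=O(\eps/L),\\
 (e^\top\psi_1)^2&\le\bigl(y_1+O(y_2/L)\bigr)^2=O(\eps/L).
\end{align*}
So $\Pi(M_1)$ and $\Pi(\psi_1\psi_1^\top)$ are $O(\eps/L)$. By Lemma~\ref{lem:moments} and $\xi\asymp1/L$,
\begin{equation}\label{eq:K1}
 K_1=I-\tau\xi\bigl(\Sigma+O(\eps)\bigr).
\end{equation}

\medskip\noindent\textbf{2. The conditions on $\Sigma$ and $a$.}
Inverting \eqref{eq:K1} gives
\[
 \Sigma_+^{-1}=\Sigma^{-1/2}K_1^{-1}\Sigma^{-1/2}=\Sigma^{-1}+\tau\xi\bigl(I+O(\eps)\bigr).
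\]
For small $\eps$, the increment lies between $0.9\tau\xi I$ and $1.1\tau\xi I$. Hence $h_+I\preceq\Sigma_+^{-1}\preceq\frac32h_+I$.

By Lemma~\ref{lem:moments}, $\Sigma^{-1/2}a_+=(I-\tau\ell(B_1))\Sigma^{-1/2}a$. The eigenvalues of $\ell(B_1)$ lie between $\ell(2/3)\ge0.6\xi$ and $1$, and $K_1\succeq(1-1.1\tau\xi)I$. Since $\tau\xi\le1/4$,
\[
 a_+^\top\Sigma_+^{-1}a_+\le\frac{(1-0.6\tau\xi)^2}{1-1.1\tau\xi}\,a^\top\Sigma^{-1}a\le1 .
\]

\medskip\noindent\textbf{3. The condition on $\Omega$.}
Because $x_2$ is a single block,
\begin{equation}\label{eq:K2}
 K_2\preceq I-\tau\ell(\Omega)+\tau M_2 .
\end{equation}
Let $w:=\Omega^{1/2}n$, so that $\|w\|=b$. In the eigenbasis of $\Omega$ we have $w_j=\beta_j\mu_j$, and \eqref{eq:lH} gives
\begin{equation}\label{eq:M2}
 (M_2)_{jl}=-\zeta w_jw_l\bigl(1+O(1/L)\bigr).
\end{equation}
Bounding the error in the Frobenius norm yields $M_2=-\zeta ww^\top+O(b^2/L^3)$, and $b^2/L^3\le\eps^2/L$. Also $\ell(\Omega)=\xi\Omega+O(L^{-2})$. Thus $K_2\preceq(1+0.1\tau\xi)I-\tau\xi\Omega$. From $K_2^{-1}\succeq2I-K_2$ and $\Omega^{-1}\succeq I$, we get
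\[
 \Omega_+^{-1}=\Omega^{-1/2}K_2^{-1}\Omega^{-1/2}\succeq(1-0.1\tau\xi)\Omega^{-1}+\tau\xi I\succeq h_+I .
\]

\medskip\noindent\textbf{4. The estimates for $n$ and $b$.}
By Lemma~\ref{lem:moments}, $n_+=(I-\tau\ell(\Omega))n$, where $0\le\ell(\beta_j)\le1.5\xi\beta_j\le0.1$ for $j>k$. In particular $n_+\ne0$. Moreover,
\[
 0\le\|n\|^2-\|n_+\|^2\le2\tau\,n^\top\ell(\Omega)n\le3\tau\xi b^2\le4b^2(h_+-1),
\]
and $\|n_+-n\|\le1.5\tau\xi\|\Omega n\|\le1.5\tau\xi b=O(\tau\eps)$. This proves \eqref{eq:n}.

Let $\tilde w:=\Omega^{1/2}n_+=(I-\tau\ell(\Omega))w$. Then $\|\tilde w\|\le b$ and $w_j\tilde w_j\ge0.9w_j^2\ge0$ for every $j$. By \eqref{eq:K2} and \eqref{eq:M2},
\[
 b_+^2=\tilde w^\top K_2\tilde w\le b^2-\frac{\tau\zeta}2\Bigl(\sum_jw_j\tilde w_j\Bigr)^2\le b^2-\frac{\tau\zeta}4b^4 .
\]
Hence $b_+^{-2}-b^{-2}\ge\tau\zeta/4$. Since $h_+^2-1\le3\tau\xi$ and $\zeta/\xi\asymp1/L$, this proves \eqref{eq:b}. Finally, if $\eps\le c_1$, then $c_1/L\ge1/d$ by \eqref{eq:scales}. So \eqref{eq:b} and $b^{-2}\ge1/d$ imply $b_+^{-2}\ge h_+^2/d$, which is the last condition in \eqref{eq:adm}. \qed
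\end{proof}

\subsection{Premature Convergence of the Mean Vector}\label{sec:mean}

The learning rate does not appear in \eqref{eq:b} or in the first part of \eqref{eq:n}. We can therefore use $h$ as a clock and bound the total progress uniformly in $\tau$.

\begin{proposition}\label{prop:stall}
Let $r\ge\sqrt d/\eps^2$, $q\in(0,1/2]$, $\tau\in(0,1]$ and $\nu\in[0,1]$. Iterate \eqref{eq:update} on \eqref{eq:f} from an $h_0$-admissible parameter. Then $C_t\to O$, the mean $m_t$ converges, and for an absolute constant $c_2$,
\begin{equation}\label{eq:main}
 f(m_t)\ge\|n_t\|^2\ge\|n_0\|^2-c_2\sqrt L\,b_0\qquad\text{for all }t\ge0 .
\end{equation}
If the right-hand side is positive, then $\Cond(AC_t)\to\infty$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:step}, the $t$-th iterate is $h_t$-admissible, where $h_t$ grows geometrically. So $C_t\preceq h_t^{-1}I\to O$ and $\|a_t\|^2\le h_t^{-1}\to0$. By \eqref{eq:n}, the increments of $n_t$ are summable. Hence $m_t$ converges.

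For $h\ge h_0$, define
\[
 \Gamma(h):=b_0^{-2}+\frac{c_1}L(h^2-h_0^2)\ge\frac{h^2}d .
\]
Summing \eqref{eq:b} gives $b_t^2\le1/\Gamma(h_t)$. Moreover,
\[
 \Gamma(h_{t+1})-\Gamma(h_t)=O(h_t^2/L^2)=O(\eps^2h_t^2/d)\le\Gamma(h_t).
\]
Thus $b_t^2\le2/\Gamma(h)$ for all $h\in[h_t,h_{t+1}]$. We now sum \eqref{eq:n} and use $h^2-h_0^2\ge(h-h_0)^2$:
\[
 \|n_0\|^2-\|n_t\|^2\le8\int_{h_0}^\infty\frac{dh}{\Gamma(h)}
 \le8\int_0^\infty\frac{dy}{b_0^{-2}+c_1y^2/L}=\frac{4\pi}{\sqrt{c_1}}\sqrt L\,b_0 .
\]
This is \eqref{eq:main} with $c_2:=4\pi/\sqrt{c_1}$.

Finally, $AC_t$ has the same eigenvalues as $B_1\oplus\Omega$ at time $t$. The largest is at least $2/(3h_t)$. The smallest is at most $b_t^2/\|n_t\|^2\le d/(h_t^2\|n_t\|^2)$. So $\Cond(AC_t)\ge2h_t\|n_t\|^2/(3d)$, which proves the last claim. \qed
\end{proof}

\begin{remark}[Schedules and the IGO flow]\label{rem:flow}
The proof of \eqref{eq:main} is unchanged if the learning rate varies arbitrarily in $(0,1]$ from step to step.

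The bound also holds along the IGO flow. Indeed, \eqref{eq:update} with $\nu=0$ is the Euler scheme for that flow, whose vector field is smooth on $\Theta$. For $\tau\le1/2$ and bounded $\tau t$, the iterates stay in a compact subset of $\Theta$, because $(1-\tau)^tC_0\preceq C_t\preceq h_0^{-1}I$ and $\|m_t\|^2\le h_0^{-1}+\|n_0\|^2$. They therefore converge to the flow as $\tau\to0$, and \eqref{eq:main} passes to the limit.
\end{remark}

Corollary~\ref{cor} puts the positive and the negative result side by side.

\begin{corollary}\label{cor}
There are absolute constants $c,c'$ such that the following holds for the IGO update with any partition of $d$ coordinates into $r$ blocks.
\begin{enumerate}
\item For all $A\succ0$, $q\in(0,1)$ and $\tau\in(0,1]$, we have $C_t\to O$. If $q<1/2$, $\tau<\tau_{\rm crit}(q)$ and Assumption~\ref{asm} holds, then $m_t\to0$.
\item Let $r\ge c\sqrt d$ and $q\in(0,1/2]$. Then there are a matrix $A\succ0$ with $\Cond(A)\le1+c\sqrt d/q^2$ and an open set $\mathcal U\subset\Theta$ that contains isotropic distributions of every variance, with the following property. For all $(m_0,C_0)\in\mathcal U$ and all $\tau\in(0,1]$, the mean converges, $\Cond(AC_t)\to\infty$, and
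\[
 f(m_t)\ge\max\bigl\{\tfrac12,\,1-c'd^{-1/4}\bigr\}f(m_0)>0\qquad\text{for all }t\ge0.
\]
The same inequality holds along the IGO flow.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part is Proposition~\ref{prop:positive}. For the second, fix $\eps$ so small that the preceding results hold and $2c_2\sqrt\eps\le1/2$. Take $f$ from \eqref{eq:f}, $c:=\eps^{-2}$ and $c':=2c_2/\sqrt\eps$. Then $c'd^{-1/4}=2c_2\sqrt{L/d}\le1/2$. Let $\mathcal U$ consist of the parameters with $n_0\neq0$ that satisfy \eqref{eq:adm} strictly for some $h_0$ and for which
\[
 \|n_0\|^2-c_2\sqrt L\,b_0>\bigl(1-2c_2\sqrt{L/d}\bigr)f(m_0).
\]
This set is open. For every $\sigma>0$, it contains the parameters with $C_0=\sigma^2I$, $a_0=0$ and $\|n_0\|=\sigma\sqrt d$. To see this, take $h_0=4/(5\sigma^2)$ and note that $b_0=\sigma^2\sqrt d=\|n_0\|^2/\sqrt d$. Proposition~\ref{prop:stall} and Remark~\ref{rem:flow} give the claims. \qed
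\end{proof}

The second part applies to diagonal covariance matrices whenever $d\ge c^2$, a threshold that does not depend on $q$. It also applies to one large block together with $\lceil c\sqrt d\rceil-1$ singletons, where only $O(d^{3/2})$ covariances are fixed at zero.

The failure does not need an initial distribution that is narrow in terms of the ratio $f(m_0)/\Tr(AC_0)$. If $C_0=\sigma^2I$, $a_0=0$ and $\|n_0\|=2c_2\sigma\sqrt L$, then \eqref{eq:main} gives $f(m_t)\ge f(m_0)/2$, although this ratio is $O(d^{-1/2})$. A small ratio is the regime in which the full-covariance experiments of~\cite{kimura2026} support Assumption~\ref{asm}.

\section{Conclusion}\label{sec:conclusion}

We studied infinite-population IGO with truncation weights and block-diagonal covariance matrices on strongly convex quadratics. The conditional convergence theorem of Kimura and Akimoto holds for every partition. Its unconditional version is false for every $q\le1/2$ and every $\tau\in(0,1]$ once there are $c\sqrt d$ blocks. For these families, growth of the variance on linear functions does not prevent premature convergence. Any proof that removes the assumption for a single block must use a property that is lost when $O(\sqrt d)$ coordinates are decoupled.

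The order $\sqrt d$ comes from two requirements in \eqref{eq:scales}. The steep direction must dominate the fluctuations of the other terms, which needs $L\gg\sqrt d$. It must also have little effect on each block, which needs $r\gg L$. We do not know whether another construction works for all $q$ and $\tau$ with fewer blocks.

The shape of the weight matters as well. For a smooth weight function $w$ of the quantile, the counterpart of $p'(\kappa)/q$ is $-\int w'(F)\,p\,p'=\frac12\int w''(F)\,p^3$. This is nonnegative if $w$ is convex, so the sign that drives our example cannot occur. It remains to determine whether convex weights make block-diagonal IGO globally convergent, and how finite populations and step-size adaptation affect the example.

\appendix

\section{Complete Proof of Lemma~\ref{lem:density}}\label{app}

Let $N:=\sum_{j\ge2}\beta_j(z_j+\mu_j)^2$. For $\beta,\beta'\in[0,1]$, put
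\[
 N_*:=N+\beta\chi+\beta'\chi',\qquad U:=\frac{N_*-\E[N]}{\sqrt d},
\]
and let $F_*$ be the distribution function of $\beta_1(z_1+\mu_1)^2+N_*$. This covers $F$, $F_\beta$ and $F_{\beta,\beta'}$ at once. Define
\[
 G(s):=q^{-1}\Pr\bigl(\beta_1(z_1+\mu_1)^2\le Ls\bigr),\qquad s_0:=\frac{\kappa-\E[N]}L .
\]
Since $\sqrt d=\eps L$,
\begin{equation}\label{eq:conv}
 q^{-1}F_*(\E[N]+Ls)=\E[G(s-\eps U)].
\end{equation}

\medskip\noindent\textbf{1. The steep term.}
Let $\varrho:=\sqrt{L/\beta_1}$. By \eqref{eq:spectrum}, $q^2/2\le\varrho^2\le3q^2/2$ and $|\mu_1|\le1$. For $s>0$,
\[
 G(s)=q^{-1}G_0(\varrho\sqrt s),\qquad G_0(y):=\Phi(y-\mu_1)-\Phi(-y-\mu_1).
\]
For $y\ge0$ we have $G_0(y)\le y$, and $y^iG_0^{(i)}(y)=O(y)$ for $1\le i\le4$. For $j\ge1$, the quantity $s^jG^{(j)}(s)$ is a fixed linear combination of the values $q^{-1}y^iG_0^{(i)}(y)$, $1\le i\le j$, at $y=\varrho\sqrt s$. Hence
\begin{equation}\label{eq:Gder}
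 G^{(j)}(s)=O(s^{1/2-j})\qquad(s>0,\ 0\le j\le4).
\end{equation}
In particular, $|G(s)-G(s')|=O(|s-s'|^{1/2})$ on $\R$.

Direct differentiation gives
\[
 G'(s)=\frac\varrho q\,\phi(\mu_1)\,s^{-1/2}e^{-\varrho^2s/2}\cosh(\mu_1\varrho\sqrt s).
\]
Using $y\tanh y\le y^2$ and $|\mu_1|\le1$, we find
\[
 \frac{sG''(s)}{G'(s)}=-\frac12-\frac{\varrho^2s}2+\frac{\mu_1\varrho\sqrt s}2\tanh(\mu_1\varrho\sqrt s)\le-\frac12 .
\]

Next we locate $s_0$. From $G_0(y)\le y$ we get $G(1/6)\le1/2$. Considering $y\le3$ and $y\ge3$ separately shows that $G_0(y)\ge\min\{2\phi(4)y,3/4\}$. As $q\le1/2$, there is an absolute constant $s_1$ with $G(s_1)\ge3/2$. By \eqref{eq:spectrum},
\[
 \Var[N]=\sum_{j\ge2}(2\beta_j^2+4\beta_j^2\mu_j^2)=O(d),
\]
so $\E[U^2]=O(1)$ for all $\beta,\beta'\in[0,1]$. Taking $\beta=\beta'=0$ and $s=s_0$ in \eqref{eq:conv} gives $1=G(s_0)+O(\sqrt\eps)$. For small $\eps$, we therefore have $s_0\in[1/6,s_1]$, and hence
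\begin{equation}\label{eq:Gs0}
 G'(s_0)\asymp1,\qquad -G''(s_0)\asymp1,\qquad G'''(s_0)=O(1).
\end{equation}

\medskip\noindent\textbf{2. The remaining terms.}
We show that the density $p_U$ of $U$ satisfies
\begin{equation}\label{eq:tail}
 p_U^{(j)}(y)=O(e^{-y})\qquad(0\le j\le3).
\end{equation}
The variable $N_*$ is a sum of $d+3$ independent terms $X=\bar\beta(\bar z+\bar\mu)^2$, with $\bar z\sim\mathcal N(0,1)$ and $0\le\bar\beta\le1$. By \eqref{eq:spectrum}, the sum of $\bar\beta^2\bar\mu^2$ over these terms is at most $d+1$, and at least $k-1\ge d/3$ of them have $\bar\beta\ge2/3$. For complex $s$ with real part at most $1/4$,
\begin{equation}\label{eq:mgf}
 \E[e^{sX}]=(1-2\bar\beta s)^{-1/2}\exp\Bigl(\frac{\bar\mu^2}2\Bigl(\frac1{1-2\bar\beta s}-1\Bigr)\Bigr).
\end{equation}
For real $s\in[0,1/4]$, this implies $\log\E[e^{s(X-\E[X])}]\le(2\bar\beta^2+4\bar\beta^2\bar\mu^2)s^2$. Let $\mathcal M(\cdot)$ be the moment generating function of $U$. Choosing $s=1/\sqrt d$ and noting that $\E[U]\le4/\sqrt d$, we obtain $\mathcal M(1)=O(1)$.

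Now replace $s=1/\sqrt d$ by $s=(1+\mathrm i\vartheta)/\sqrt d$ with $\vartheta\in\R$. The modulus of the exponential factor in \eqref{eq:mgf} does not increase. The modulus of the first factor is multiplied by at most $(1+4\bar\beta^2\vartheta^2/d)^{-1/4}$. Hence, by Bernoulli's inequality and $d\ge36$,
\[
 |\mathcal M(1+\mathrm i\vartheta)|\le\mathcal M(1)(1+\vartheta^2/d)^{-d/12}\le\mathcal M(1)(1+\vartheta^2/36)^{-3}.
\]
We may thus differentiate the inversion formula
\[
 p_U(y)=\frac1{2\pi}\int_\R e^{-(1+\mathrm i\vartheta)y}\mathcal M(1+\mathrm i\vartheta)\,d\vartheta
\]
three times under the integral sign. This proves \eqref{eq:tail}.

\medskip\noindent\textbf{3. The convolution.}
To handle the singularity of $G'$ at zero, fix a smooth function $J:\R\to[0,1]$ that vanishes on $(-\infty,1/24]$ and equals one on $[1/12,\infty)$. Write $G=G_1+G_2$ with $G_1:=JG$, and let $j\in\{1,2,3\}$.

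By \eqref{eq:Gder}, the derivatives of $G_1$ of orders one to four are $O(1)$ on $\R$. Also $G_1=G$ near $s_0$. Since $\E|U|=O(1)$,
\[
 \frac{d^j}{ds^j}\E[G_1(s-\eps U)]\Big|_{s=s_0}=\E[G_1^{(j)}(s_0-\eps U)]=G^{(j)}(s_0)+O(\eps).
\]
The function $G_2$ is $O(1)$ and vanishes outside $[0,1/12]$, while $s_0\ge1/6$. By \eqref{eq:tail},
\begin{align*}
 \frac{d^j}{ds^j}\E[G_2(s-\eps U)]\Big|_{s=s_0}
 &=\eps^{-j-1}\int_0^{1/12}G_2(y)\,p_U^{(j)}\Bigl(\frac{s_0-y}\eps\Bigr)dy\\
 &=O\bigl(\eps^{-4}e^{-1/(12\eps)}\bigr)=O(\eps).
\end{align*}
Adding the two parts and using \eqref{eq:conv}, we arrive at
\begin{equation}\label{eq:final}
 q^{-1}L^jF_*^{(j)}(\kappa)=G^{(j)}(s_0)+O(\eps)\qquad(j=1,2,3).
\end{equation}

\medskip\noindent\textbf{4. The expansions of $\ell$ and $H$.}
For $F_*=F$ and small $\eps$, \eqref{eq:Gs0} and \eqref{eq:final} give $\xi\asymp1/L$ and $\zeta\asymp1/L^2$. Differentiating \eqref{eq:diff} and applying \eqref{eq:final} again, we obtain for $\beta,\beta'\in(0,1]$ that
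\begin{align*}
 p(\kappa)-p_\beta(\kappa)&=2\beta p_\beta'(\kappa)=O(q/L^2),\\
 p'(\kappa)-p'_{\beta,\beta'}(\kappa)&=2\beta'p''_{\beta'}(\kappa)+2\beta p''_{\beta,\beta'}(\kappa)=O(q/L^3).
\end{align*}
Substituting these into the definitions of $\ell$ and $H$ proves \eqref{eq:lH}. \qed

\end{document}
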